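# SVM Classifiers on High-Dimensional Spheres: Minimax Rates and a Sharp Threshold for the Kernel Width

Claude

*Autonomous unpublished manuscript*

**Abstract**

Learning rates for Support Vector Machines (SVM) usually carry a constant whose dependence on the dimension is unknown. We determine how the risk depends on the dimension for inputs on the sphere $S^d$ with density at most $C_0$, when the Bayes rule lies in a Besov ball of smoothness $s\le 1/2$ and size $L$ (with $C_0,L\ge1$).

There are two main results. (1) For $d\ge2$ and $3\le n\le e^{d^2}$, the minimax excess risk is $\min\{1,C_0L\kappa^{-s}\}$ up to absolute constants. Here $\kappa\asymp1+\log n/\log(e+d/\log n)$ for $n\le e^d$, and $\kappa\asymp dn^{2/d}$ for larger $n$. A single SVM, with kernel $e^{-\|x-y\|}$ and smoothing parameter $1/n$, attains this risk. (2) Fix $\delta\in(0,1)$, and let $n$ be large with $\log n$ at most a small multiple of $\delta^2d$. The exponential-weights aggregate of SVM with kernel $e^{-\sigma\|x-y\|}$ is minimax up to a factor $O(1/\delta)$ when $1\le\sigma\le(1-\delta)\log n/\sqrt2$. When $\sigma\ge(1+\delta)\log n/\sqrt2$, the aggregate and every SVM with this kernel have excess risk at least $1/32$ on a noise-free half-space.

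**Keywords:** classification, support vector machines, minimax rates, high dimension, Laplace kernel, aggregation

## 1. Introduction

Let $(X,Y)$ be a random pair in $\mathcal X\times\{-1,1\}$ with unknown law $P$, and let $D_n=\{(X_i,Y_i)\}_{i\le n}$ consist of independent copies of it. A real function $f$ classifies through its sign, with $\operatorname{sign}(0)=1$. Its *generalization error* $R(f)=\mathbb P(\operatorname{sign}f(X)\ne Y)$ is smallest for the *Bayes rule* $f^*=\operatorname{sign}(2\eta-1)$, where $\eta(x)=\mathbb P(Y=1\mid X=x)$. We measure performance by the *excess risk*
$$R(f,f^*)=R(f)-R(f^*).$$

Given a kernel $K$ with reproducing kernel Hilbert space $\mathcal H_K$, the SVM without offset is
$$\hat f_{K,\alpha}=\arg\min_{f\in\mathcal H_K}\Big(\frac1n\sum_{i=1}^n(1-Y_if(X_i))_++\alpha\|f\|_K^2\Big).\tag{1}$$
The user chooses the smoothing parameter $\alpha>0$ and the kernel. Common choices are the Laplace kernel $e^{-\sigma\|x-y\|}$ and the Gaussian kernel $e^{-\sigma^2\|x-y\|^2}$.

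Rates for (1) in fixed dimension have been studied extensively. Steinwart and Scovel (2007) treat Gaussian kernels under the margin assumption of Tsybakov (2004), and Lecué (2007) makes these rates adaptive by aggregation. Hamm and Steinwart (2021) replace the dimension in the exponent by an intrinsic one. Lai et al. (2024) obtain minimax rates for kernel classifiers based on the square loss. The constants in these results depend on the dimension.

Our starting point is Loustau (2008). That paper considers kernels that generate Sobolev spaces, such as the Laplace kernel, and Bayes rules of Besov smoothness $s$. It proves rates $Cn^{-\gamma}$ with $\gamma<s/d$, and builds an aggregate that adapts to the smoothness and to the margin. In the experiments, the aggregate is competitive in low dimension and falls behind in higher dimension. The growth of $C$ with $d$ is offered as one possible cause.

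A bound with such an exponent says little until $n$ is exponential in $d$. This leaves two questions. How small can the risk be for a given pair $(n,d)$? Does the SVM reach that value?

The closest work on the first question uses polynomial estimators of tuned degree.

- Kalai et al. (2008) and Klivans et al. (2008) learn sets of small noise sensitivity or Gaussian surface area by $L^1$ polynomial regression. For surface area $\Gamma$, Pesenti et al. (2026) reach accuracy $\varepsilon$ with $d^{O(\Gamma^2\varepsilon^{-2}\log(1/\varepsilon))}$ observations. The nearly matching lower bounds concern statistical query algorithms (Diakonikolas et al., 2021).
- For Lipschitz regression with Gaussian design, Bizeul and Klartag (2025) find the minimax rate $\log d/\log n$ in the range $d^5\le n\le e^{c\sqrt d\log d}$.

For kernel methods, Ghorbani et al. (2021) and Donhauser et al. (2021) describe ridge regression when $n$ is a fixed power of $d$.

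We answer both questions for bounded densities on the sphere, up to absolute constants, for all $n\le e^{d^2}$. In this range an untuned Laplace SVM is minimax. For subexponential sample sizes, we then locate the kernel width at which optimality is lost.

Section 2 gives the rates. Section 3 treats aggregation and the threshold for the width. Section 4 returns to the experiments of Loustau (2008), and Section 5 concludes. The proofs are in Section 6.

## 2. Statistical Performances

Throughout, $d\ge2$, $\mathcal X=S^d$ is the unit sphere of $\mathbb R^{d+1}$, and $\mu$ is its uniform probability measure. The norms $\|\cdot\|_p$ refer to $\mu$. The letters $c,C$ denote positive **absolute** constants that may change from line to line, and $\asymp$ means equality up to such constants.

### 2.1 Sobolev Smooth Kernels on the Sphere

Write $g=\sum_{j\ge0}g_j$ for the expansion in spherical harmonics (see Dai and Xu, 2013), and $m_j$ for the dimension of the harmonics of degree $j$. The space $\Pi_k$ of polynomials of degree at most $k$ on $S^d$ has dimension $D_k$, where
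$$M_k\le D_k\le2M_k,\qquad M_k:=\binom{k+d}{d}.$$
The normalized Laplacian $A=-\Delta/d$ has eigenvalues
$$\lambda_j=\frac{j(j+d-1)}d\asymp\max\{j,j^2/d\},\qquad j\le\lambda_j\le j^2 .$$
Its semigroup is $T_t=e^{-tA}$.

The Laplace and Gaussian kernels depend only on $x\cdot y$. Such a kernel acts on the harmonics of degree $j$ by an eigenvalue $\hat K_j$, and $\|g\|_K^2=\sum_j\|g_j\|_2^2/\hat K_j$. Put
$$\tau_k(K)=\sum_{j>k}m_j\hat K_j\le K(x,x)=1 .$$
The Laplace kernel generates a Sobolev space. We need spectral estimates for it in which the dimension is explicit.

**Proposition 1** *For $K(x,y)=e^{-\sigma\|x-y\|}$, $\sigma>0$, and all $j,k\ge0$,*
$$\hat K_j\ge\frac{c\,\sigma e^{-\sqrt2\sigma}}{d\,(1+j)M_j},\qquad\tau_k(K)\le\frac{C\sigma}{\sqrt{\lambda_{k+1}}}.$$
*For $K(x,y)=e^{-\sigma^2\|x-y\|^2}$ with $\sigma\ge1$, we have $\hat K_j\ge e^{-2\sigma^2}(d+2j)^{-j}$.*

### 2.2 Approximation Efficiency

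For a measurable $f:S^d\to\{-1,1\}$, define the modulus of smoothness
$$\omega(f,t)=\|f-T_tf\|_1=\sum_j(1-e^{-t\lambda_j})\|f_j\|_2^2\le1 .\tag{2}$$
The two expressions agree because $|f-T_tf|=f\,(f-T_tf)$.

**Theorem 2** *For every such $f$ and every $k\ge1$, there is $p\in\Pi_{6k}$ with*
$$\|f-p\|_1\le C\,\omega(f,1/\lambda_{k+1}),\qquad\|p\|_2^2\le C\,M_{2k}/M_k .$$

Together with Proposition 1, the second inequality bounds $\|p\|_K$.

**Remark 3** (BAYES REGULARITY) Let $0<s\le1/2$. By (2), the condition $\omega(f,t)\le Lt^s$ is equivalent, up to absolute factors in $L$, to $\sum_{\lambda_j\ge1/t}\|f_j\|_2^2\le Lt^s$. It therefore describes a ball in the spherical version of the Besov space $\mathcal B^2_{s,\infty}$ used by Loustau (2008). Sets of finite perimeter have $s=1/2$. By Lemma 13 below, only constant rules have $s>1/2$.

**Remark 4** (COMPARISON WITH LINEAR APPROXIMATION) Bounding the $L^1$ error by the $L^2$ error, as in Loustau (2008) and Klivans et al. (2008), gives $\sqrt\omega$ in place of $\omega$. Truncating $T_tf$, as in Feldman et al. (2020) and Pesenti et al. (2026), costs a logarithm in the degree. Either loss would prevent a match with the lower bound.

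### 2.3 Learning Rates

Set $\kappa(N)=1$ for $0<N<3$, and
$$\kappa(N)=1+\frac{\min\{\log N,d\}}{\log(e+d/\log N)}\Big(\frac N{\log N}\Big)^{2/(d+2)}\quad\text{for }N\ge3 .$$
This function is nondecreasing. Our first bound holds for every Bayes rule and every sample size.

**Theorem 5** *Suppose that $dP_X/d\mu\le C_0$, and let $f^*:S^d\to\{-1,1\}$ be any version of the Bayes rule. Let $K$ be the Laplace kernel with $\sigma\ge1$. Let $\alpha\ge\sigma/n$ and put $N=\sigma e^{-\sqrt2\sigma}/\alpha$. Then*
$$\mathbb ER(\hat f_{K,\alpha},f^*)\le C\Big(C_0\,\omega\big(f^*,1/\kappa(N)\big)+\kappa(N)^{-1/2}\Big).$$

For $0<s\le1/2$ and $L,C_0\ge1$, let $\mathcal Q=\mathcal Q(s,L,C_0)$ be the set of laws such that $dP_X/d\mu\le C_0$ and some version of $f^*$ satisfies $\omega(f^*,t)\le Lt^s$ for all $t>0$. Put
$$\psi_n=\min\{1,\;C_0L\,\kappa(n)^{-s}\}.$$
The next theorem is our first main result.

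**Theorem 6** *Let $d\ge2$ and $3\le n\le e^{d^2}$. Let $\hat f_n$ be the SVM with $K(x,y)=e^{-\|x-y\|}$ and $\alpha=1/n$. For all $0<s\le1/2$ and $L,C_0\ge1$,*
$$c\,\psi_n\le\inf_{\hat h}\sup_{P\in\mathcal Q}\mathbb ER(\hat h,f^*)\le\sup_{P\in\mathcal Q}\mathbb ER(\hat f_n,f^*)\le C\,\psi_n ,$$
*where the infimum is over all classifiers built from $D_n$. The lower bound still holds if $\mathcal Q$ is restricted to noise-free laws.*

**Remark 7** (REGIMES) For $n\ge3$, the order of $\kappa(n)$ is as follows.

| Sample size | Order of $\kappa(n)$ |
|---|---|
| $n\le e^{\sqrt d}$ | $1+\log n/\log d$ |
| $n\le e^d$ | $1+\log n/\log(e+d/\log n)$ |
| $e^d\le n\le e^{d^2}$ | $d\,n^{2/d}$ |

For fixed $s,L,C_0$, any fixed accuracy is thus reached with a sample of size polynomial in $d$. In the last regime the rate is $\min\{1,C_0L\,d^{-s}n^{-2s/d}\}$.

**Remark 8** (THE MARGIN) Noise-free laws satisfy the margin assumption with every exponent. Imposing that assumption therefore does not change the order of the minimax risk when $n\le e^{d^2}$. In this range, adaptation to the margin and to the smoothness requires no aggregation.

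**Remark 9** (COMPARISON WITH LOUSTAU, 2008) For fixed $d$ and $n\to\infty$, Theorem 5 gives $\hat f_n$ the rate $(\log n/n)^{2s/(d+2)}$. The exponent $2s/(d+2)$ is at least $s/d$. It thus exceeds the exponent in Theorem 7 of that paper, which is stated on $\mathbb R^d$, for every margin parameter and every Sobolev kernel. We do not claim optimality for $n>e^{d^2}$.

## 3. Aggregation

We now let the width vary, and ask whether aggregation over $\alpha$ can make up for a poor choice of $\sigma$.

We use the procedure of Lecué (2007) with the grid of Loustau (2008, Section 4.1). Let $n_2=\lceil n/\log n\rceil$, $n_1=n-n_2$ and
$$\mathcal G=\big\{n_2^{-1/2-i/n_2}:\ i=0,\dots,\lfloor(d+2)n_2/(2d)\rfloor\big\}.$$
For $\alpha\in\mathcal G$, let $h_\alpha$ be the sign of the SVM trained on the first $n_1$ observations. The aggregate is
$$\tilde f_n=\sum_{\alpha\in\mathcal G}w_\alpha h_\alpha,\qquad w_\alpha\propto\exp\Big(\sum_{i>n_1}Y_ih_\alpha(X_i)\Big),\qquad\sum_\alpha w_\alpha=1 .$$

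Two typical points of a high-dimensional sphere are at distance about $\sqrt2$. Let $e^{-E(K)}$ be the value of the kernel at that distance, so that
$$E(K)=\sqrt2\,\sigma\ \text{ (Laplace)},\qquad E(K)=2\sigma^2\ \text{ (Gaussian)}.$$
The next two theorems place the threshold at $E(K)=\log n$.

**Theorem 10** *For every $\delta\in(0,1)$ there is $n_\delta$, depending only on $\delta$, with the following property. Let $n\ge n_\delta$ and $\sigma\ge1$. Suppose that either $K$ is the Laplace kernel and $n\le e^d$, or $K$ is the Gaussian kernel and $n\le e^{\sqrt d}$. If $E(K)\le(1-\delta)\log n$, then for all $0<s\le1/2$ and $L,C_0\ge1$,*
$$\sup_{P\in\mathcal Q}\mathbb ER(\tilde f_n,f^*)\le\frac C\delta\,\psi_n .$$

Let $P^\circ$ be the law under which $X\sim\mu$ and $Y=\operatorname{sign}(X\cdot e_1-\theta)$, where $\theta$ is chosen so that $\mathbb P(Y=1)=1/16$.

**Theorem 11** *The law $P^\circ$ belongs to every class $\mathcal Q(s,L,C_0)$. There is an absolute constant $c_1>0$ such that the following holds whenever $\delta\in(0,1)$, $n\ge16^{1/\delta}$ and $\log n\le c_1\delta^2d$.*

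*With probability at least $1/32$ over $D_n$ and an independent test point $X$, all drawn from $P^\circ$,*
$$f^*(X)=1\quad\text{and}\quad\hat f_{K,\alpha}(X)<0$$
*simultaneously for all $\alpha>0$ and all Laplace or Gaussian kernels with $E(K)\ge(1+\delta)\log n$.*

*Hence every convex combination of these SVM or of their signs, with arbitrary data-dependent weights, has expected excess risk at least $1/32$.*

**Remark 12** (SHARP THRESHOLD) Applied to the first $n_1$ observations, Theorem 11 covers $\tilde f_n$. Fix $s,L,C_0$, and let $d\to\infty$ with $\log d\ll\log n\ll d$. Then $\psi_n\to0$. The Laplace aggregate with $\sigma=b\log n$ is minimax up to a constant for every $0<b<1/\sqrt2$, while its risk stays above $1/32$ for every $b>1/\sqrt2$.

It is known that very narrow kernels degenerate. Keerthi and Lin (2003) study the limit $\sigma\to\infty$ for a fixed sample, and Paccolat et al. (2020) discuss the link with nearest neighbors. Theorems 10 and 11 locate the transition and show that the order of the risk is optimal up to it.

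## 4. Practical Experiments Revisited

We report no new experiments. The benchmark data of Loustau (2008) do not satisfy our assumptions, so this section is an interpretation and not a theorem.

That paper uses the kernel $e^{-5\|x-y\|}$ in every dimension. If the features are standardized, typical distances are close to $\sqrt{2d}$, and the analogue of $E(K)$ is $5\sqrt{2d}$. The table covers the three data sets of largest dimension, with test errors (in percent) taken from Table 4 of that paper.

| Data set | $d$ | $\log n$ | $5\sqrt{2d}$ | Laplace aggregate | Cross-validated SVM |
|---|---|---|---|---|---|
| Heart | 13 | 5.1 | 25.5 | 22.12 | 15.95 |
| Image | 18 | 7.2 | 30.0 | 3.95 | 2.96 |
| Waveform | 21 | 6.0 | 32.4 | 14.12 | 9.88 |

In each case the threshold $\log n$ is exceeded by a factor greater than four. The Gaussian grid of that paper has $\sigma\ge1$. Its analogue of $E(K)$ is at least $2d$, which is also far above the threshold.

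On these data sets, the error of the Laplace SVM varies by less than one point over the whole grid of $\alpha$. This is consistent with the proof of Theorem 11, where the dual coefficients are all of the same size for every $\alpha$. These observations suggest that the loss comes from the width.

## 5. Conclusion

For bounded densities on the sphere and Besov Bayes rules, we have determined the minimax risk up to absolute constants for all $n\le e^{d^2}$. One untuned Laplace SVM attains it. At subexponential sample sizes, the width can vary over a large range without changing the order of the risk. This range ends where the typical kernel value falls to $n^{-1+o(1)}$, and beyond that point no choice of $\alpha$ and no convex aggregate helps.

Our proofs use the symmetry of the sphere. They do not cover strongly anisotropic inputs, and they do not locate the threshold when $\log n$ is of order $d$ or larger.

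## 6. Proofs

### 6.1 Proof of Proposition 1

Let $U$ be a coordinate of a uniform point of $S^d$. Its density is proportional to $(1-u^2)^{d/2-1}$. For a kernel $F(x\cdot y)$, the Funk–Hecke and Rodrigues formulas and $j$ integrations by parts give
$$\hat F_j=\frac{\Gamma(d/2)}{2^j\,\Gamma(j+d/2)}\,\mathbb E\big[F^{(j)}(U)(1-U^2)^j\big].\tag{3}$$
The boundary terms vanish for the functions used below.

Take $F(u)=\sqrt2-\sqrt{2-2u}=\sqrt2\,(u/2+u^2/8+\cdots)$. Its Taylor coefficients are nonnegative, so every power of $F(x\cdot y)$ is positive definite. The Laplace kernel equals $e^{-\sqrt2\sigma}e^{\sigma F}$, and therefore
$$\hat K_j\ge\sigma e^{-\sqrt2\sigma}\hat F_j .$$
We have $\hat F_0\ge\sqrt2\,\mathbb EU^2/8\ge c/d$. For $j\ge1$, (3) is a Beta integral, equal to
$$\hat F_j=\frac{\Gamma(\frac{d+1}2)}{\sqrt\pi\,\Gamma(\frac d2)}\cdot\frac{\Gamma(d)\,\Gamma(j-\frac12)}{\Gamma(j+d+\frac12)}\ge\frac12\cdot\frac{(d-1)!}{j(j+1)\cdots(j+d)}=\frac1{2djM_j}.$$
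This proves the first bound.

Next, $1-K(x,y)\le\sigma(2-2x\cdot y)^{1/2}$ and $\lambda_1=1$. Jensen's inequality gives
$$\sum_jm_j\hat K_j(1-e^{-t\lambda_j})=T_t[1-K(x,\cdot)](x)\le\sigma\sqrt{2-2e^{-t}}\le\sigma\sqrt{2t}.$$
The choice $t=1/\lambda_{k+1}$ yields the bound on $\tau_k$.

The Gaussian kernel is $e^{-2\sigma^2}\sum_i(2\sigma^2u)^i/i!$ with $u=x\cdot y$. By (3), the eigenvalue of $u^j/j!$ at degree $j$ is $1/[(d+1)(d+3)\cdots(d+2j-1)]$. Keeping only this term proves the last claim. ∎

### 6.2 Proof of Theorem 2

We compute gradients and Hessians in the metric of the sphere of radius $\sqrt d$. In this metric the Laplacian is $-A$ and the Ricci curvature is $(d-1)/d\in(0,1)$. Hessians carry the Hilbert–Schmidt norm.

We use two standard facts (Bakry et al., 2014). They are the integrated Bochner formula for smooth $g$, and the gradient bound for bounded $g$:
$$\|Ag\|_2^2=\|\nabla^2g\|_2^2+\tfrac{d-1}d\|\nabla g\|_2^2,\qquad\|\nabla T_tg\|_\infty\le\frac{\|g\|_\infty}{\sqrt{2t}}.\tag{4}$$
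Since $\langle g-T_tg,h\rangle=\int_0^t\langle\nabla g,\nabla T_vh\rangle\,dv$, the second fact implies the following inequality of Ledoux (1994) for Lipschitz $g$:
$$\|g-T_tg\|_1\le\sqrt{2t}\,\|\nabla g\|_1 .\tag{5}$$

Fix a smooth $\varphi:\mathbb R\to[-1,1]$ with $\varphi(v)=\operatorname{sign}v$ for $|v|\ge1/2$. We use it to round $T_tf$. A similar rounding appears in surface area testing (Neeman, 2014).

**Lemma 13** *For $t>0$ and $r\ge1$, we have $\|f-\varphi(T_tf)\|_1\le4\omega(f,t)$ and $\omega(f,rt)\le C\sqrt r\,\omega(f,t)$.*

**Proof** Put $h=\varphi(T_tf)$. The set $\{|f-T_tf|>1/2\}$ has measure at most $2\omega(f,t)$. Outside it, $h=f$ and $\nabla h=0$. This gives the first claim and, by (4), $\|\nabla h\|_1\le C\omega(f,t)/\sqrt t$. By (5),
$$\omega(f,rt)\le2\|f-h\|_1+\sqrt{2rt}\,\|\nabla h\|_1 ,$$
which gives the second claim. ∎

The next lemma is a construction of de la Vallée Poussin type.

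**Lemma 14** *There is an operator $Vg=\sum_{j\le3k}v_jg_j$ with $0\le v_j\le1$, $v_j=1$ for $j\le k$, and $\|Vg\|_\infty\le(D_{2k}/D_k)^{1/2}\|g\|_\infty$.*

**Proof** Let $Z_k$ be the kernel of the orthogonal projection onto $\Pi_k$. Then $Z_k(x,x)=\|Z_k(x,\cdot)\|_2^2=D_k$. Let $V$ have kernel $Z_{2k}Z_k/D_k$, a polynomial of degree $3k$ in $x\cdot y$. The uniform bound follows from the Cauchy–Schwarz inequality.

Let $G_j$ be the zonal harmonic kernel of degree $j$, normalized by $G_j(x,x)=1$. The kernel $Z_kG_j/D_k$ is positive definite, has degree at most $k+j$, and equals one on the diagonal. It is therefore a convex combination $\sum_{i\le k+j}\pi_iG_i$. Hence
$$v_j=\int Z_{2k}(x,y)\sum_i\pi_iG_i(x,y)\,d\mu(y)=\sum_{i\le2k}\pi_i .$$
This number lies in $[0,1]$ and equals one if $j\le k$. ∎

**Proof (of Theorem 2)** We write each increment between two consecutive scales as a product of two functions that are small in $L^2$. We then approximate the two factors separately.

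Let $t_i=2^i/\lambda_{k+1}$ and $\omega_i=\omega(f,t_i)$. Let $J$ be the first index with $t_J\ge1$, so that $t_J<2$. Put $g^{(i)}=T_{t_i}f$ for $0\le i\le J$, and $g^{(J+1)}=\int f\,d\mu$. For $i\le J$ and $g\in\{g^{(i)},g^{(i+1)}\}$,
$$\|f-g\|_1\le2\omega_i,\quad\|\nabla g\|_\infty^2\le\frac1{t_i},\quad\|\nabla g\|_2^2\le\frac{\omega_i}{t_i},\quad\|\nabla^2g\|_2^2\le\frac{\omega_i}{t_i^2}.\tag{6}$$
Indeed, (2) gives $\omega(f,2t)\le2\omega(f,t)$ and $\|f-\int f\,d\mu\|_1=\sum_{j\ge1}\|f_j\|_2^2\le2\omega(f,1)$. The other bounds follow from (2), (4) and $\max\{x,x^2\}e^{-2x}\le1-e^{-x}$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[3/4,\infty)$. Define
$$u_i=\varphi(g^{(i)})-\varphi(g^{(i+1)}),$$
$$w_i=1-\chi(g^{(i)})\chi(g^{(i+1)})-\chi(-g^{(i)})\chi(-g^{(i+1)}).$$
Where $w_i\ne1$, the values of $g^{(i)}$ and $g^{(i+1)}$ are both above $1/2$ or both below $-1/2$, so $u_i=0$. Thus $u_i=u_iw_i$.

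Let $h\in\{u_i,w_i\}$. Then $|h|\le2$, and $h$ vanishes where $g^{(i)}$ and $g^{(i+1)}$ are both within $1/4$ of $f$. By (6), $\|h\|_2^2\le C\omega_i$. The chain rule gives
$$|\nabla h|\le C\sum_g|\nabla g|,\qquad|\nabla^2h|\le C\sum_g\big(|\nabla^2g|+|\nabla g|^2\big),$$
where the sums are over $g\in\{g^{(i)},g^{(i+1)}\}$. From (4), (6) and $t_i<2$ we get $\|Ah\|_2^2\le C\omega_i/t_i^2$. Consequently
$$\|h-Vh\|_2\le\|Ah\|_2/\lambda_{k+1}\le C2^{-i}\sqrt{\omega_i}.$$

Set
$$p=\varphi(g^{(J+1)})+\sum_{i=0}^J(Vu_i)(Vw_i)\in\Pi_{6k}.$$
By telescoping, $\varphi(g^{(0)})-p=\sum_ie_i$, where
$$e_i=(u_i-Vu_i)\,w_i+(Vu_i)(w_i-Vw_i).$$
The operator $V$ is a contraction of $L^2$. The Cauchy–Schwarz inequality and Lemma 13 therefore give
$$\|e_i\|_1\le C2^{-i}\omega_i\le C2^{-i/2}\omega_0 .$$
Summing over $i$ and adding $\|f-\varphi(g^{(0)})\|_1\le4\omega_0$ proves the first claim.

Lemma 14 and $\omega_i\le1$ also give $\|e_i\|_2\le C2^{-i}(D_{2k}/D_k)^{1/2}$. Since $|\varphi|\le1$, the second claim follows. ∎

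### 6.3 Proof of Theorem 5

We begin with an oracle inequality valid for every law. It splits the spectrum in the usual way (see Blanchard et al., 2008).

**Proposition 15** *Let $K$ be a Laplace or Gaussian kernel, $n\ge3$, $\alpha\ge1/n$ and $k\ge0$. For every $P$ and every $p\in\mathcal H_K$,*
$$\mathbb ER(\hat f_{K,\alpha},f^*)\le\|p-f^*\|_{L^1(P_X)}+\alpha\|p\|_K^2+\frac{\tau_k(K)}{n\alpha}+C\sqrt{\frac{D_k\log n}n}.$$

**Proof** Write $l_f(x,y)=(1-yf(x))_+$ and $\bar l_f=\min\{l_f,2\}$. The latter is the hinge loss of $f$ clipped to $[-1,1]$. The calibration inequality of Zhang (2004) gives
$$R(f,f^*)\le P\bar l_f-Pl_{f^*}.\tag{7}$$

Decompose $\mathcal H_K=\Pi_k\oplus\mathcal H'$ orthogonally. The kernel $K'$ of $\mathcal H'$ has constant diagonal $\tau_k(K)$. Let $P_n$ be the empirical measure, and for $v\in\Pi_k$ put
$$W_v=\sup_{w\in\mathcal H'}\big[(P-P_n)\bar l_{v+w}-\alpha\|w\|_K^2\big].$$
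We symmetrize with Rademacher signs $\epsilon_i$ and apply the contraction principle. That principle remains valid when an arbitrary function of $w$ is added inside the supremum (Meir and Zhang, 2003). We obtain
$$\mathbb EW_v\le2\,\mathbb E\sup_w\Big[\frac1n\sum_i\epsilon_iw(X_i)-\frac\alpha2\|w\|_K^2\Big]=\frac1\alpha\,\mathbb E\Big\|\frac1n\sum_i\epsilon_iK'(X_i,\cdot)\Big\|_K^2=\frac{\tau_k(K)}{n\alpha}.$$

Changing one observation changes $W_v$ by at most $2/n$. Hence $W_v-\mathbb EW_v$ is sub-Gaussian with variance proxy $1/n$. Moreover $|W_v-W_{v'}|\le2\|v-v'\|_K$. The ball $\{v\in\Pi_k:\|v\|_K\le\sqrt n\}$ has a $1/n$-net with at most $(3n^{3/2})^{D_k}$ points. The supremum $W$ of $W_v$ over this ball therefore satisfies
$$\mathbb EW\le\frac{\tau_k(K)}{n\alpha}+C\sqrt{\frac{D_k\log n}n}.$$

Write $\hat f=\hat f_{K,\alpha}$. Comparison with the zero function in (1) gives $\|\hat f\|_K^2\le1/\alpha\le n$. Thus
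$$P\bar l_{\hat f}\le P_nl_{\hat f}+\alpha\|\hat f\|_K^2+W\le P_nl_p+\alpha\|p\|_K^2+W.$$
Take expectations, and use (7) and $Pl_p-Pl_{f^*}\le\|p-f^*\|_{L^1(P_X)}$. ∎

The next lemma relates $\kappa$ to the dimension counts. Put $\Theta(k)=dk^2M_{6k}M_{2k}/M_k$.

**Lemma 16** *Let $k\ge1$.*

1. *If $N\ge3$ and $\Theta(k)>N/\log N$, then $\kappa(N)\le C\lambda_k$.*
2. *Let $C_*\ge1$ be a fixed absolute constant. If $3\le n\le e^{d^2}$ and $M_k<C_*nk$, then $\lambda_k\le C\kappa(n)$.*
3. *We have $\kappa(n)\le C\kappa(e^{-\sqrt2}n)$. If $n\le e^d$ and $0<\delta\le1$, then $\kappa(n)\le C\delta^{-2}\kappa(n^\delta)$.*

**Proof** The function $b(x)=\min\{x,d\}/\log(e+d/x)$ is increasing. For $0<\delta\le1$ it satisfies $b(\delta x)\ge\delta^2b(x)$, because $1+\log(1/\delta)\le1/\delta$.

For $k\le d$, put $x_k=k\log(e+d/k)\le2d$. Since $\log(e+d/x_k)\asymp\log(e+d/k)$, we have $b(x_k)\asymp k\asymp\lambda_k$.

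We also use $M_{2k}\le2^dM_k$, the bounds
$$(1+d/k)^k\le M_k\le e^k(1+d/k)^k,$$
and the same bounds with $k$ and $d$ exchanged.

*Claim 1.* Suppose $k\le d$. Then $\frac12\log N\le\log\Theta(k)\le Cx_k$. Hence $N^{2/(d+2)}\le C$ and $b(\log N)\le Ck$, as required.

Suppose $k>d$. Then $\Theta(k)\le d^3(k/d)^2(14ek/d)^d\le(Ck/d)^{d+2}$. Since $b\le d$, we get $\kappa(N)\le1+Ck^2/d\le C\lambda_k$.

*Claim 2.* Suppose $k\le d$. Then $k\le2(1+d/k)^{k/2}$, so $(1+d/k)^{k/2}\le2C_*n$. Thus $\log n\ge cx_k$ and $\kappa(n)\ge b(\log n)\ge c\lambda_k$.

Suppose $k>d$. Then
$$C_*n>\frac{M_k}k\ge\frac1d\binom{k+d-1}{d-1}\ge\frac{(1+k/d)^{d-1}}d.$$
This gives $\log n\ge cd$, so $b(\log n)\ge cd$. It also gives
$$k/d\le Cn^{1/(d-1)}\le C(n/\log n)^{1/(d+2)},$$
where the last step uses $\log n\le d^2$. Hence $\lambda_k\le2k^2/d\le C\kappa(n)$.

*Claim 3.* When the smaller argument is at least $3$, both inequalities follow from $b(\delta x)\ge\delta^2b(x)$. For the second one, note that the power factor in $\kappa$ lies in $[1,e^2]$. When the smaller argument is below $3$, we have $\kappa(n)\le C$ and $\kappa(n)\le C/\delta$ respectively. ∎

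**Proof (of Theorem 5)** The claim is trivial if $N<3$. Otherwise $3\le N\le n$. Let $k\ge0$ be the largest integer with $\Theta(k)\le N/\log N$. By Lemma 16, $\kappa(N)\le C\lambda_{k+1}$. If $k=0$, then $\kappa(N)\le C$ and the claim is again trivial.

For $k\ge1$, take the polynomial $p$ that Theorem 2 associates with $f^*$. By Proposition 1,
$$\alpha\|p\|_K^2\le\frac{C\,\Theta(k)}{kN}\le\frac Ck,\qquad\frac{\tau_k(K)}{n\alpha}\le\frac C{\sqrt{\lambda_{k+1}}}.$$
Moreover
$$\frac{D_k\log n}n\le\frac{2M_k\log N}N\le\frac{2M_k}{\Theta(k)}\le\frac1{k^2}.$$
Since $1/k\le2\lambda_{k+1}^{-1/2}$, Proposition 15 gives
$$\mathbb ER(\hat f_{K,\alpha},f^*)\le CC_0\,\omega(f^*,1/\lambda_{k+1})+C\lambda_{k+1}^{-1/2}.$$
Lemma 13 and the monotonicity of $\omega$ allow us to replace $\lambda_{k+1}$ by $\kappa(N)$. ∎

### 6.4 Proof of Theorem 6

The upper bound follows from Theorem 5 with $N=e^{-\sqrt2}n$, from Lemma 16, and from $\kappa^{-1/2}\le\kappa^{-s}$. For the lower bound we place the sign of a random polynomial on a cap.

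**Lemma 17** *A cap $B$ of measure $a$ satisfies $\|\mathbb 1_B-T_t\mathbb 1_B\|_1\le2\sqrt{at}$.*

**Proof** In the metric of Section 6.2, the distance to the center of $B$ has density
$$I(z)=\frac{\beta_d}{\sqrt d}\sin^{d-1}(z/\sqrt d),\qquad\beta_d=\frac{\Gamma(\frac{d+1}2)}{\sqrt\pi\,\Gamma(\frac d2)}\le\sqrt d .$$
Since $|\sin^{d-2}v\cos v|\le(d-1)^{-1/2}$, we have $|I'|\le1$. Hence $(I^2/2)'\le I$, and $I(z_0)^2\le2a$ at the radius $z_0$ of $B$. Apply (5) to Lipschitz functions of the distance that approximate $\mathbb 1_B$ and whose gradients have $L^1$ norm tending to $I(z_0)$. ∎

**Construction.** Let $\varepsilon_0\in(0,1/2)$ be a small absolute constant, fixed below, and let $C_*=32/\varepsilon_0$. Let $k\ge1$ be the smallest integer with $M_k\ge C_*nk$. It exists because $d\ge2$.

Put $\Lambda=\lambda_k$. Then $\Lambda\le C\kappa(n)$. This is clear if $k=1$. Otherwise it follows from Lemma 16 applied to $k-1$, since $\lambda_k\le4\lambda_{k-1}$.

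Let $B$ be a cap of measure
$$a=\varepsilon_0\min\{1,L\Lambda^{-s}\}\ge\varepsilon_0/k .$$
Let $P_X$ have density $\rho=\min\{C_0,1/a\}$ on $B$ and a constant density, necessarily at most one, outside $B$.

Let $\xi=D_k^{-1/2}\sum_i\zeta_i\phi_i$, where $(\phi_i)$ is an orthonormal basis of $\Pi_k$ and the $\zeta_i$ are independent standard Gaussian variables. This field has unit variance and covariance $r=Z_k/D_k$. Define $f_\xi=\operatorname{sign}\xi$ on $B$ and $f_\xi=-1$ elsewhere. Let $P_\xi$ be the noise-free law with marginal $P_X$ and $Y=f_\xi(X)$.

**Regularity.** Let $Z\sim\mu$, and let $Z'$ be drawn from the Markov kernel $T_t$ started at $Z$. Then
$$\omega(f_\xi,t)=2\,\mathbb P\big(f_\xi(Z)\ne f_\xi(Z')\mid\xi\big)\le4a .$$
Two standard Gaussian variables with correlation $r$ differ in sign with probability $\pi^{-1}\arccos r\le\sqrt{(1-r)/2}$. Also
$$\mathbb E[1-r(Z,Z')\mid Z]=\sum_{j\le k}\frac{m_j}{D_k}(1-e^{-t\lambda_j})\le t\Lambda .$$
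The labels of $Z$ and $Z'$ can differ only if exactly one of the points lies in $B$, or if $Z\in B$ and $\xi$ changes sign. With Lemma 17, this gives
$$\mathbb E\,\omega(f_\xi,t)\le4\sqrt{at}+a\sqrt{2t\Lambda}.$$

By Lemma 13, $\sup_tt^{-1/2}\omega(f_\xi,t)\le C\liminf_{t\to0}t^{-1/2}\omega(f_\xi,t)$. Fatou's lemma and Markov's inequality then provide an event $\Omega$, of probability at least $31/32$, on which
$$\omega(f_\xi,t)\le C_2(\sqrt a+a\sqrt\Lambda)\sqrt t\quad\text{for all }t>0 .$$
Here $C_2\ge4$ is absolute and does not depend on $\varepsilon_0$. On $\Omega$, for $t\le1$,
$$\omega(f_\xi,t)\le C_2\sqrt{at}+C_2a\min\{1,\sqrt{\Lambda t}\}\le C_2(\sqrt{\varepsilon_0}+\varepsilon_0)Lt^s,$$
because $\min\{1,\sqrt x\}\le x^s$. Fix $\varepsilon_0$ so that $C_2(\sqrt{\varepsilon_0}+\varepsilon_0)\le1$. For $t>1$ we have $\omega\le1\le Lt^s$. Thus $P_\xi\in\mathcal Q$ on $\Omega$.

**Risk.** Let $\hat h$ be any classifier, taken with values in $\{-1,1\}$. Condition on $X_1,\dots,X_n$ and on any internal randomization. These are independent of $\xi$. As the labels vary, $\hat h$ ranges over at most $2^n$ functions $h$.

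For each of them, $\int_Bh\xi\,d\mu$ is a centered Gaussian variable with variance at most $a/D_k$, by Bessel's inequality. Since $aD_k\ge32n$, the Gaussian maximal inequality gives
$$\mathbb E\int_B\hat h\,\xi\,d\mu\le\sqrt{2na/D_k}\le a/4 .$$
Put $e=\mathbb E\,\mu(B\cap\{\hat h\ne f_\xi\})$. By the Cauchy–Schwarz inequality,
$$\mathbb E\int_B\hat h\,\xi\,d\mu=\mathbb E\int_B|\xi|\big(1-2\cdot\mathbb 1_{\{\hat h\ne f_\xi\}}\big)d\mu\ge a\sqrt{2/\pi}-2\sqrt{ae}.$$
Hence $e\ge a/16$. The complement of $\Omega$ contributes at most $a/32$ to $e$. Some $P_\xi\in\mathcal Q$ therefore has expected excess risk at least
$$\frac{\rho a}{32}\ge\frac{\varepsilon_0}{32}\min\{1,C_0L\Lambda^{-s}\}\ge c\,\psi_n .\qquad∎$$

### 6.5 Proof of Theorem 10

**Reduction to one SVM.** The hinge risk is affine on functions with values in $[-1,1]$. For functions with values in $\{-1,1\}$, the excess hinge risk is twice the excess risk.

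Put $S_\alpha=\sum_{i>n_1}Y_ih_\alpha(X_i)$. The exponential weights maximize $\sum_\alpha w_\alpha S_\alpha$ plus the entropy of $w$. Hence $\sum_\alpha w_\alpha S_\alpha\ge\max_\alpha S_\alpha-\log|\mathcal G|$. Conditionally on the first subsample, Hoeffding's lemma gives
$$\mathbb E\max_\alpha\frac{|S_\alpha-\mathbb ES_\alpha|}{n_2}\le\sqrt{\frac{2\log(2|\mathcal G|)}{n_2}}.$$
Together with (7) and $|\mathcal G|\le n_2+1$, this yields
$$\mathbb ER(\tilde f_n,f^*)\le2\min_{\alpha\in\mathcal G}\mathbb ER(h_\alpha,f^*)+\frac{C\log n}{\sqrt n}.$$
As $n\le e^d$, we have $\kappa(n)\le C\log n$, so the last term is at most $C\kappa(n)^{-1/2}$. Excess risks are at most one. It thus suffices to find $\alpha\in\mathcal G$ with
$$\mathbb ER(h_\alpha,f^*)\le C\delta^{-1}C_0L\,\kappa(n)^{-s}.\tag{8}$$

Consecutive points of $\mathcal G$ have ratio at most $2$, and $\mathcal G$ runs from $n_2^{-1/2}$ down to at most $2/n_2$. For $n\ge n_\delta$, it therefore contains a point
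$$\alpha\in\big[\tfrac12n^{-1+\delta/2},\,n^{-1+\delta/2}\big].$$
Enlarging $n_\delta$ if necessary, we also have $n_1\ge n/2$ and $\alpha\ge(\log n)/n_1$.

**Laplace kernel.** Here $\alpha\ge\sigma/n_1$ and $N=\sigma e^{-E(K)}/\alpha\ge n^{\delta/2}$. By Lemma 16, $\kappa(N)\ge c\delta^2\kappa(n)$. Since $s\le1/2$, Theorem 5 gives (8).

**Gaussian kernel.** Let $1\le k\le d$. By Proposition 1, the polynomial of Theorem 2 satisfies
$$\|p\|_K^2\le Ce^{E(K)}(13d)^{6k}(d+1)^{2k}\le Cn^{1-\delta}d^{C_3k}$$
for an absolute constant $C_3\ge1$. Choose $k=\lfloor\delta\log n/(4C_3\log d)\rfloor$, which is at most $d$. Proposition 15, with the spectrum split at degree $0$, gives
$$\mathbb ER(h_\alpha,f^*)\le CC_0L(k+1)^{-s}+Cn^{-\delta/4}.$$
This bound also holds, trivially, when $k=0$. Since $\log n\le\sqrt d$, we have $k+1\ge c\delta\kappa(n)$. Finally,
$$n^{-\delta/4}\le C(\delta\log n)^{-1/2}\le C(\delta\kappa(n))^{-1/2},$$
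and (8) follows. ∎

### 6.6 Proof of Theorem 11

Lemma 17 with $a=1/16$ gives $\omega(f^*,t)\le\min\{1,\sqrt t\}\le t^s$. Hence $P^\circ\in\mathcal Q(s,L,C_0)$.

Put $u_0=\sqrt{10\log n/d}\le\sqrt{10c_1}\,\delta$. By taking $c_1$ small, we may assume that $u_0\le\delta/4$, that $u_0$ is below any given absolute constant, and that $d$ is above any given absolute constant.

The cap bound $\mu(x\cdot e_1\ge u)\le e^{-(d+1)u^2/2}$ (Ball, 1997) shows that the event
$$\mathcal E=\{\text{all inner products between two of }X,X_1,\dots,X_n\text{ lie in }[-u_0,u_0]\}$$
fails with probability at most $n(n+1)n^{-5}\le10^{-3}$.

**The dual coefficients.** On $\mathcal E$, every kernel in the statement satisfies
$$K(X_i,X_j)\le e^{-(1-u_0)E(K)}\le n^{-1-\delta/2}\le\frac1{4n}\qquad(i\ne j).$$
By duality, $\hat f_{K,\alpha}=\sum_i\beta_iY_iK(X_i,\cdot)$, where $\beta$ maximizes
$$\sum_i\beta_i-\frac12\sum_{i,j}\beta_i\beta_jY_iY_jK(X_i,X_j)$$
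over $[0,\bar\beta]^n$, with $\bar\beta=1/(2n\alpha)$. Optimality in coordinate $i$ means that $\beta_i$ is the projection onto $[0,\bar\beta]$ of
$$q_i=1-Y_i\sum_{j\ne i}\beta_jY_jK(X_i,X_j).$$
Thus $\max_i\beta_i\le1+\frac14\max_i\beta_i$. It follows that $\max_i\beta_i\le4/3$ and $q_i\in[2/3,4/3]$. With $\beta_*=\min\{\bar\beta,2/3\}$, every $\beta_i$ lies in $[\beta_*,2\beta_*]$.

Order the sample by increasing distance to $X$. Let $\Delta_i=2$ if the $i$-th point has label $1$, and $\Delta_i=-1$ otherwise. Then
$$\hat f_{K,\alpha}(X)\le\beta_*\sum_i\Delta_iK(X_{(i)},X).$$
The weights $K(X_{(i)},X)$ are positive and nonincreasing in $i$. By Abel summation, the right side is negative as soon as all partial sums $S_m=\Delta_1+\dots+\Delta_m$ are negative. This last event depends on neither $K$ nor $\alpha$.

**The labels of the neighbors.** Let $G=\{x:\theta\le x\cdot e_1\le3/\sqrt d\}$. As $d\to\infty$, $\sqrt d\,X\cdot e_1$ converges in law to a standard Gaussian variable. Hence $\mu(G)\ge1/17$ for large $d$.

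Condition on $X\in G$ and on the values $U_i=X_i\cdot X$, assumed to lie in $[-u_0,u_0]$. This fixes the ordering. The labels are conditionally independent, and
$$X_i\cdot e_1=U_i\,(X\cdot e_1)+\sqrt{1-U_i^2}\,\sqrt{1-(X\cdot e_1)^2}\;\zeta_i ,$$
where $\zeta_i$ is distributed as a coordinate of a uniform point of $S^{d-1}$. A label $1$ therefore requires $\sqrt d\,\zeta_i\ge\sqrt d\,\theta-3u_0>0$. The probability of this inequality tends to $1/16$ as $d\to\infty$ and $u_0\to0$. For $c_1$ small, it is at most $1/15$.

Conditionally, then,
$$\mathbb E\,3^{\Delta_i}\le\frac9{15}+\frac{14}{45}<1,$$
so $3^{S_m}$ is a positive supermartingale. With probability at least $14/15$, we have $S_1=-1$. Given this, the maximal inequality shows that some $S_m$ is nonnegative with probability at most $1/3$. All partial sums are therefore negative with conditional probability at least $28/45$.

It follows that, with probability at least
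$$\frac1{17}\cdot\frac{28}{45}-2\cdot10^{-3}>\frac1{32},$$
the event $\mathcal E$ holds, $X\in G$, and all $S_m$ are negative. In that case $f^*(X)=1$, while every SVM in the statement is negative at $X$. So is every convex combination of these SVM or of their signs. As $P^\circ$ is noise-free, the probability of error equals the expected excess risk. ∎

## References

D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*. Cambridge University Press, 1997.

P. Bizeul and B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355, 2025.

G. Blanchard, O. Bousquet, and P. Massart. Statistical performance of support vector machines. *The Annals of Statistics*, 36, 2008.

F. Dai and Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, 2013.

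I. Diakonikolas, D. Kane, T. Pittas, and N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. In *COLT*, 2021.

K. Donhauser, M. Wu, and F. Yang. How rotational invariance of common kernels prevents generalization in high dimensions. In *ICML*, 2021.

V. Feldman, P. Kothari, and J. Vondrák. Tight bounds on $\ell_1$ approximation and learning of self-bounding functions. *Theoretical Computer Science*, 808, 2020.

B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari. Linearized two-layers neural networks in high dimension. *The Annals of Statistics*, 49, 2021.

T. Hamm and I. Steinwart. Adaptive learning rates for support vector machines working on data with low intrinsic dimension. *The Annals of Statistics*, 49, 2021.

A. Kalai, A. Klivans, Y. Mansour, and R. Servedio. Agnostically learning halfspaces. *SIAM Journal on Computing*, 37, 2008.

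S. Keerthi and C.-J. Lin. Asymptotic behaviors of support vector machines with Gaussian kernel. *Neural Computation*, 15, 2003.

A. Klivans, R. O'Donnell, and R. Servedio. Learning geometric concepts via Gaussian surface area. In *FOCS*, 2008.

J. Lai, Z. Li, D. Huang, and Q. Lin. The optimality of kernel classifiers in Sobolev space. arXiv:2402.01148, 2024.

G. Lecué. Simultaneous adaptation to the margin and to complexity in classification. *The Annals of Statistics*, 35, 2007.

M. Ledoux. A simple analytic proof of an inequality by P. Buser. *Proceedings of the American Mathematical Society*, 121, 1994.

S. Loustau. Aggregation of SVM classifiers using Sobolev spaces. *Journal of Machine Learning Research*, 9:1559–1582, 2008.

R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 4, 2003.

J. Neeman. Testing surface area with arbitrary accuracy. In *STOC*, 2014.

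J. Paccolat, S. Spigler, and M. Wyart. How isotropic kernels perform on simple invariants. arXiv:2006.09754, 2020.

L. Pesenti, L. Slot, and M. Wiedmer. Agnostic learning in (almost) optimal time via Gaussian surface area. arXiv:2603.06027, 2026.

I. Steinwart and C. Scovel. Fast rates for support vector machines using Gaussian kernels. *The Annals of Statistics*, 35, 2007.

A. Tsybakov. Optimal aggregation of classifiers in statistical learning. *The Annals of Statistics*, 32, 2004.

T. Zhang. Statistical behavior and consistency of classification methods based on convex risk minimization. *The Annals of Statistics*, 32, 2004.
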